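# An Elementary Proof of Ritter's Error Bounds for Differentiation from Noisy Data

Claude

*Autonomous unpublished manuscript*

Let $f$ be a zero mean random function on $[0,1]$ whose reproducing kernel Hilbert space is the Sobolev space $W_2^{r+1}([0,1])$, and let $0\le k\le r$. Ritter determined the order of the minimal mean square errors of linear methods that recover $f^{(k)}$, at a point or in $L_2$-norm, from $n$ function values with uncorrelated noise of variance $\sigma^2$. We derive both of his theorems, with constants independent of $n$ and $\sigma$, from two local estimates. The tools are one bump function, Taylor's formula, and Markov's inequality. Spline theory, lower bounds for general linear information, and Landau inequalities are not needed.

## 1. INTRODUCTION

Noisy values of a function can be averaged over a window before a derivative is estimated. A wide window suppresses the noise, while a narrow one keeps the local shape of the function. Does this balance alone determine the best possible error? We show that it does in the setting of Ritter [11], and this gives a short proof of his results.

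Let $f$ be a measurable random function on $[0,1]$ with zero mean and covariance kernel $R$, where $R^{(r,r)}$ is continuous for some $r\in\mathbb N_0$. Derivatives $f^{(k)}$ with $0\le k\le r$ are taken in mean square sense. The noise variables $\varepsilon_1,\dots,\varepsilon_n$ have zero mean and known variance $\sigma^2>0$, and they are uncorrelated with each other and with $f$. A linear method has the form

$$S_n(f,\varepsilon)=\sum_{i=1}^n (f(t_i)+\varepsilon_i)\, g_i, \tag{1}$$

with sampling points $t_i\in[0,1]$ that need not be distinct. For weights $g_i\in\mathbb R$ and $g_i\in L_2([0,1])$, respectively, its errors are

$$e(S_n,k,t)=\big(E(f^{(k)}(t)-S_n(f,\varepsilon))^2\big)^{1/2},\qquad e(S_n,k)=\big(E\|f^{(k)}-S_n(f,\varepsilon)\|_2^2\big)^{1/2}.$$

We assume that the Hilbert space $H(R)$ with reproducing kernel $R$ satisfies

$$H(R)=W_2^{r+1}([0,1])\quad\text{as sets}, \tag{2}$$

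and we write $q=\min(\sigma/\sqrt n,1)$. Theorems 1 and 2 of [11] state that the minimal errors, over all choices of points and weights, are of order

$$q^{1-k/(r+1/2)}\qquad\text{at a point, if } n\ge r+1, \tag{3}$$

and

$$\max\big(1/n,\ q^{1/(r+1)}\big)^{r-k+1/2}\qquad\text{in $L_2$-norm.} \tag{4}$$

For the Brownian motion, (4) goes back to Plaskota [8].

The main result is (4), and its proof in [11] has three parts.

- The lower bound for small noise is reduced to a theorem of Papageorgiou and Wasilkowski [6] on recovering integrated Brownian motion from arbitrary linear functionals.
- The lower bound for large noise combines a duality theorem of optimal recovery [5] with bump functions and a count of sparsely sampled cells.
- The upper bound uses the optimality of abstract spline algorithms [14], Ragozin's inequality between discrete and continuous norms [10], a cut-off argument, and a Landau inequality [2, 4].

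We use none of these cited theorems. Instead we observe that the elementary arguments for (3) also give (4). Any design has fewer than $n\delta$ points within distance $\delta/4$ of $t$, for all $t$ in a set of measure at least $1/2$. This yields the lower bound at all noise levels at once. Conversely, an equidistant grid is a union of interlaced coarse grids. Averaging over them has the same effect as repeating observations, and it does so at every $t$. This yields the upper bound. The almost optimality of natural smoothing splines, also shown in [11], then follows as a corollary.

The local tools are known, and our contribution is the reduction to them. The bump function in Lemma 1 is the one Ritter uses for large noise. For exact data such functions are standard, see Karvonen [3, Proposition 3.7]. Lemma 2 adapts Ritter's proof of the upper bound in (3). Local polynomial methods are classical in nonparametric regression [13] and in scattered data approximation [17]. We prove both lemmas in full.

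The monographs [9, 12] give background on average case problems with noise. Wang and Jing [16] treat $k=0$ for stationary Gaussian fields in several variables; their lower bound needs an additional hypothesis on eigenfunctions. DeVore, Nowak, Parhi, Petrova, and Siegel [1] use piecewise polynomials to obtain bounds that are uniform in the noise level for a different problem, the worst case over Besov balls.

## 2. LOCAL BOUNDS FOR GIVEN SAMPLING POINTS

We write $A\lesssim B$ if $A\le\gamma B$ with a constant $\gamma>0$ that depends only on $R$ and $r$, and $A\asymp B$ if $A\lesssim B\lesssim A$. By (2) and the closed graph theorem, the norm of $H(R)$ satisfies $\|h\|_R\asymp\sum_{j=0}^{r+1}\|h^{(j)}\|_2$.

We start from the usual formula

$$e(S_n,k,t)^2=\sup_{\|h\|_R\le1}\Big|h^{(k)}(t)-\sum_{i=1}^n g_i h(t_i)\Big|^2+\sigma^2\sum_{i=1}^n g_i^2. \tag{5}$$

To check it, recall that $H(R)$ consists of the functions $h(s)=E(\xi f(s))$, where $\xi$ lies in the closed linear span of the values of $f$, and that $\|h\|_R^2=E\xi^2$, see [7]. The variable $Z=f^{(k)}(t)-\sum_i g_if(t_i)$ belongs to this span, and $h^{(k)}(t)-\sum_i g_ih(t_i)=E(\xi Z)$. Hence the supremum equals $EZ^2$. The noise is uncorrelated with $Z$ and contributes the second term.

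The first lemma says that the error at $t$ is large if few sampling points are close to $t$.

**LEMMA 1.** *Let $0<\delta\le1$, $t\in[0,1]$, and $N(t)=\#\{i:|t_i-t|<\delta/4\}$. If $N(t)\,\delta^{2r+1}\le\sigma^2$, then for all weights $g_i\in\mathbb R$,*

$$e(S_n,k,t)\gtrsim\delta^{r-k+1/2}.$$

*Proof.* Fix $\psi\in C^\infty(\mathbb R)$ that vanishes outside $(-1/4,1/4)$ and satisfies $|\psi|\le1$ and $\psi^{(k)}(0)>0$. Put

$$h(s)=\delta^{r+1/2}\,\psi((s-t)/\delta),\qquad s\in[0,1].$$

Then $\|h^{(j)}\|_2\lesssim\delta^{r+1-j}\le1$ for $j\le r+1$, so $\|h\|_R\lesssim1$. Also $\sum_i h(t_i)^2\le N(t)\,\delta^{2r+1}\le\sigma^2$. By the Cauchy–Schwarz inequality and (5),

$$\psi^{(k)}(0)\,\delta^{r-k+1/2}=h^{(k)}(t)\le\Big|h^{(k)}(t)-\sum_i g_ih(t_i)\Big|+\sigma\Big(\sum_i g_i^2\Big)^{1/2}\lesssim e(S_n,k,t).\qquad∎$$

For the converse, let $v>0$. A *stencil of step $v$ at $t$* consists of $r+1$ sampling points $x_j=x_0+jv$, $0\le j\le r$, all within distance $(r+1)v$ of $t$.

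**LEMMA 2.** *Let $t\in[0,1]$. Suppose that $t_1,\dots,t_n$ contain $l\ge1$ stencils of step $v$ at $t$, with disjoint sets of indices. Then there are weights $g_i$ such that*

$$\Big|h^{(k)}(t)-\sum_i g_ih(t_i)\Big|\lesssim v^{r-k+1/2}\,\|h^{(r+1)}\|_2\qquad\text{and}\qquad\sum_i g_i^2\lesssim \frac{v^{-2k}}{l} \tag{6}$$

*for all $h\in W_2^{r+1}([0,1])$. Hence, by (5),*

$$e(S_n,k,t)^2\lesssim v^{-2k}\big(v^{2r+1}+\sigma^2/l\big). \tag{7}$$

*Proof.* Interpolate $h$ on one stencil by a polynomial of degree at most $r$. The $k$th derivative of this polynomial at $t$ is

$$Dh=\sum_{j=0}^r w_jh(x_j),\qquad w_j=v^{-k}L_j^{(k)}((t-x_0)/v),$$

where $L_0,\dots,L_r$ are the Lagrange polynomials for the nodes $0,\dots,r$. Since $|t-x_0|/v\le r+1$, we have $|w_j|\lesssim v^{-k}$.

Let $T$ be the Taylor polynomial of $h$ of degree $r$ at $t$. Then $DT=T^{(k)}(t)=h^{(k)}(t)$, and

$$|(h-T)(x_j)|=\frac1{r!}\Big|\int_t^{x_j}(x_j-s)^r\,h^{(r+1)}(s)\,ds\Big|\lesssim v^{r+1/2}\,\|h^{(r+1)}\|_2.$$

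As $h^{(k)}(t)-Dh=D(T-h)$, this proves (6) for $l=1$.

In general, take the mean of the $l$ formulas $D$, and give weight zero to all unused observations. The first bound in (6) is preserved. There are at most $(r+1)l$ nonzero weights, each of modulus $\lesssim v^{-k}/l$, and this gives the second bound. ∎

## 3. CHOICE OF THE DESIGN AND MINIMAL ERRORS

It remains to choose the scale $\delta$. In both problems the minimal error will be of order $\delta^{r-k+1/2}$. The method $S_n=0$ has errors $\lesssim1$, because $f^{(k)}$ is continuous in mean square. It therefore gives the upper bound whenever $\delta\ge1/(r+1)$.

For recovery at a point, all $n$ observations can be placed in one window.

**THEOREM 1** (Ritter [11]). *Assume (2). For all $\sigma>0$, $n\ge r+1$, $0\le k\le r$, and $t\in[0,1]$,*

$$\inf_{S_n}e(S_n,k,t)\asymp q^{1-k/(r+1/2)}.$$

*Proof.* Put $\delta=q^{1/(r+1/2)}\le1$, so that the right-hand side is $\delta^{r-k+1/2}$. Every design satisfies $N(t)\,\delta^{2r+1}\le nq^2\le\sigma^2$, and Lemma 1 gives the lower bound.

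If $\sigma^2>n$, then $\delta=1$ and the zero method suffices. Otherwise $\sigma^2=n\delta^{2r+1}$. In a subinterval of $[0,1]$ of length $\delta$ that contains $t$, choose a stencil of step $v=\delta/(r+1)$. Observe it $l=\lfloor n/(r+1)\rfloor\asymp n$ times and apply (7). ∎

For recovery on the whole interval, a typical window contains only about $n\delta$ observations.

**THEOREM 2** (Ritter [11]). *Assume (2). For all $\sigma>0$, $n\in\mathbb N$, and $0\le k\le r$,*

$$\inf_{S_n}e(S_n,k)\asymp\begin{cases}n^{-(r-k+1/2)}&\text{if }\sigma\le n^{-(r+1/2)},\\[2pt] q^{1-(k+1/2)/(r+1)}&\text{if }\sigma\ge n^{-(r+1/2)}.\end{cases}$$

*Proof.* Put

$$\delta=\max\big(1/n,\ q^{1/(r+1)}\big)\le1. \tag{8}$$

In both cases the right-hand side is $\delta^{r-k+1/2}$. By Fubini's theorem,

$$e(S_n,k)^2=\int_0^1e(S_n,k,t)^2\,dt, \tag{9}$$

where the integrand refers to the weights $g_i(t)$.

For the lower bound, take any design. Each sampling point contributes at most $\delta/2$ to the integral of $N$, so

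$$\int_0^1N(t)\,dt\le n\delta/2.$$

By Markov's inequality, $N(t)<n\delta$ on a set of measure at least $1/2$. Let $t$ belong to this set. If $\delta=1/n$, then $N(t)=0$. Otherwise $N(t)\,\delta^{2r+1}\le n\delta^{2r+2}=nq^2\le\sigma^2$. In either case Lemma 1 applies at $t$, and (9) gives the lower bound.

For the upper bound we may assume $n\ge\max(r+1,2,\sigma^2)$, since otherwise $\delta\ge1/(r+1)$. Take

$$t_i=\frac{i-1}{n-1},\qquad l=\Big\lceil\delta\,\Big\lfloor\frac n{r+1}\Big\rfloor\Big\rceil,\qquad v=\frac l{n-1}.$$

From $1/n\le\delta\le1$ we get $(r+1)l\le n$ and $n\delta/(2r+2)\le l\le2n\delta$. Since $\sigma^2=nq^2\le n\delta^{2r+2}$, it follows that

$$v\asymp\delta\qquad\text{and}\qquad\sigma^2/l\lesssim\delta^{2r+1}. \tag{10}$$

Given $t\in[0,1]$, select the $(r+1)l$ grid points nearest to $t$, breaking ties to the left. They are consecutive and lie within distance $(r+1)v$ of $t$. Sorting their indices by residue modulo $l$ splits them into $l$ stencils of step $v$ at $t$. Thus (7) and (10) give $e(S_n,k,t)\lesssim\delta^{r-k+1/2}$ for every $t$. The weights $g_i(t)$ constructed in Lemma 2 are piecewise polynomials in $t$, so they belong to $L_2([0,1])$. Now (9) gives the upper bound. ∎

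Both theorems are now proved. In [11] the upper bound of Theorem 2 is attained by a particular method, the natural smoothing spline, and we recover this fact as well. For $n\ge r+1$ distinct points and data $y\in\mathbb R^n$, this spline $s_y$ is the unique minimizer of

$$J_y(u)=\|u^{(r+1)}\|_2^2+\sigma^{-2}\sum_{i=1}^n(u(t_i)-y_i)^2$$

on $W_2^{r+1}([0,1])$, and it depends linearly on $y$, see [15]. The estimates (6) yield a sampling inequality, from which the error bound follows by a standard argument, cf. [10, 18].

**COROLLARY 1.** *Assume (2), and let $n\ge\max(r+1,2,\sigma^2)$ and $t_i=(i-1)/(n-1)$. Then the method $S_n(f,\varepsilon)=s_y^{(k)}$ with $y_i=f(t_i)+\varepsilon_i$ attains the order in Theorem 2.*

*Proof.* Fix $t$, define $\delta$ by (8), and write $s_y^{(k)}(t)=\sum_i a_iy_i$. By (6), (10), and the Cauchy–Schwarz inequality,

$$|u^{(k)}(t)|\lesssim\delta^{r-k+1/2}\,J_0(u)^{1/2}\qquad\text{for all }u\in W_2^{r+1}([0,1]).$$

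The functional $J_y$ has quadratic part $J_0$ and is minimal at $s_y$. Hence $J_0(h-s_y)=J_y(h)-J_y(s_y)\le J_y(h)$. Taking $u=h-s_y$ we obtain

$$\Big|h^{(k)}(t)-\sum_i a_iy_i\Big|\lesssim\delta^{r-k+1/2}\,J_y(h)^{1/2}$$

for all $h\in W_2^{r+1}([0,1])$ and $y\in\mathbb R^n$. The choice $y_i=h(t_i)$ bounds the first term in (5) by a constant times $\delta^{2(r-k)+1}$. The choice $h=0$, $y_i=a_i$ gives the same bound for $\sigma^2\sum_i a_i^2$. Now apply (9). ∎

The same argument covers three extensions that are indicated in [11, Remarks 4, 6, and 7].

*Remark 1.* The upper bounds use only $H(R)\subset W_2^{r+1}([0,1])$. For the lower bounds, suppose only that $H(R)$ contains every $h\in W_2^{r+1}([0,1])$ with $h^{(j)}(0)=h^{(j)}(1)=0$ for $0\le j\le r$. By the closed graph theorem, Lemma 1 then remains valid for $\delta/4\le t\le1-\delta/4$. Its hypothesis is preserved when $\delta$ decreases.

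In Theorem 2 we apply the lemma with $\delta/2$ in place of $\delta$. This discards a set of measure at most $1/4$, so the theorem still holds. In Theorem 1 we apply it with $\min(t,1-t)\,\delta$ and obtain the lower bound for $0<t<1$, with a constant that depends on $t$.

*Remark 2.* The proof of Theorem 2 never divides by $\sigma$. With $\sigma=0$ it gives the order $n^{-(r-k+1/2)}$ for exact data.

*Remark 3.* In the proof of Theorem 2, the pointwise error is bounded from above at every $t$ and from below on a set of measure at least $1/2$. If $f$ and $\varepsilon$ are jointly Gaussian and $1\le p<\infty$, then

$$E\|f^{(k)}-S_n(f,\varepsilon)\|_p^p=c_p\int_0^1e(S_n,k,t)^p\,dt,$$

where $c_p$ is the $p$th absolute moment of a standard normal variable. In this case Theorem 2 therefore also holds for the errors $(E\|f^{(k)}-S_n(f,\varepsilon)\|_p^p)^{1/p}$ of linear methods, with constants that also depend on $p$.
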